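# A Near-Optimal Algorithm for Hybrid Federated Learning without Sample Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid federated learning algorithms that reach the centrally trained model begin by matching the pieces of each sample across clients. We determine what can be learned when this step is omitted. For any partition of the data matrix into rectangles, let $\Lambda$ be the expected number of samples that a uniformly random matching would reassemble correctly. We prove that for convex Lipschitz classification losses, regularization $\lambda$, and a bounded number of feature groups, the dimension-free minimax excess risk without matching is $\min\{1,1/(\lambda\Lambda)\}$ up to a squared logarithm. For smooth losses, the logarithm does not depend on the partition. Unmatched data are therefore worth as many samples as blind guessing would reassemble. The algorithm that attains this rate needs only the sizes of the overlaps between clients.

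## 1 Introduction

In hybrid federated learning (FL), each client stores some features of some samples. Overman, Blum, and Klabjan (2024) introduced HyFDCA, a primal-dual method for this setting that converges to the centrally trained model. HyFDCA adds partial inner products sample by sample, so its server must first learn, through private set intersection, which fragments belong together. Their FedAvg baseline never matches fragments, and it performs poorly in their experiments.

Matching is itself sensitive. Hospitals may be willing to disclose how many patients they share, but not which records describe the same person. We ask whether these counts are enough. Is the failure of FedAvg a defect of one algorithm, or must every method without matching fail?

The answer depends on the partition through one number. Suppose that every client places its fragments in its own rows of the data matrix in uniformly random order. Let $\Lambda$ be the expected number of samples whose fragments all land in one row. We show that the unmatched data are worth $\Lambda$ complete samples, even when $\Lambda$ is a vanishing fraction of the data.

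We make three contributions.

1. We give an algorithm with excess risk $\tilde O(1/(\lambda\Lambda))$ for every rectangular partition. The bound does not depend on the number of features, and it covers nonsmooth losses.
2. We prove a lower bound of order $\min\{1,1/(\lambda\Lambda)\}$. It holds for each partition and each convex Lipschitz classification loss separately, whatever computation and communication are allowed.
3. We conclude that the centrally trained model can be recovered without matching if and only if $\Lambda\to\infty$.

Section 2 reviews earlier work. Section 3 defines the model and the algorithm. Section 4 states the results and evaluates them on several partitions. The proofs follow the references.

## 2 Related Work

HyFDCA assumes exact matching. Nock et al. (2018) study the effect of matching errors in vertical FL. Patrini et al. (2016) avoid matching by aggregating samples that agree on features shared by all parties. We assume no shared features.

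Two unmatched lists drawn from paired data form a *broken sample* (DeGroot, Feder, and Goel 1971). Bai and Hsing (2005) and Jiao, Wu, and Xu (2025) determine when dependence can be detected from one such pair. With many independent batches, estimation becomes possible. Bi, Schmitzer, and Stier (2026) show this for densities. Applebaum et al. (2026) show it for learning from label proportions, where a bag provides about one supervised example. See also Chen et al. (2026) on learning with hidden correspondences.

The closest estimator to ours appears in *Causal Discovery from Batched Marginal Tables* (arXiv:2612.47709). It recovers a joint moment from the cumulants of batch totals and allows unequal batch sizes. The decay of information with the number of separately shuffled lists is also known from split-and-mix protocols (Ishai et al. 2006; Ghazi et al. 2020).

Independent batches correspond to a grid partition, and we do not claim the exponent for grids as new. In a general hybrid partition, clients overlap arbitrarily and the data need not split into independent batches at all. To our knowledge, no rate was known in that case, even for estimating one joint moment. The lack of independent batches also rules out the usual route to dimension-free learning, which is stochastic gradient descent on fresh data.

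We use several known techniques. The estimator is built from Wick products (Avram and Taqqu 1987). Lemma 5.1 is a second-order concentration bound of the kind proved by Götze, Sambale, and Sinulis (2021). Removing the dimension by Gaussian perturbation and change of measure follows Catoni and Giulini (2017). The lower bound hides informative samples among uninformative ones, as in the privacy blanket of Balle et al. (2019).

## 3 The Unlinked Algorithm

Every client knows the labels of its samples, so we absorb each label $\pm1$ into its sample. The goal is to find the minimizer $w^*$ of

$$P(w)=\frac\lambda2\|w\|^2+\mathbb E\,l(w^Tx),\qquad w\in\mathbb R^M,$$

from samples $x_1,\dots,x_N$. The features are divided into $Q\ge2$ nonempty groups. Client $k$ holds a nonempty set $\mathcal J_k\subseteq[Q]$ of groups for a set $\mathcal I_k$ of $N_k\ge1$ samples. We write $x_{k,i}$ for its fragment of sample $i$, and $\mathcal B_i$ for the set of clients that hold part of sample $i$.

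An algorithm is **unlinked** if its output is a possibly randomized function of the partition and of the multisets $\{x_{k,i}:i\in\mathcal I_k\}$, with labels attached. It may inspect every fragment and try to match fragments by their contents. It is not told which index $i$ a fragment came from. The hybrid version of FedAvg is unlinked, and HyFDCA is not.

The number described in the introduction is

$$\Lambda=\sum_{i=1}^N\frac{\big|\bigcap_{k\in\mathcal B_i}\mathcal I_k\big|}{\prod_{k\in\mathcal B_i}N_k}.\tag{1}$$

The numerator counts the samples held by exactly the same clients as sample $i$.

### 3.1 Estimating the Mean of a Product

The *pattern* of sample $i$ is the partition $\{\mathcal J_k:k\in\mathcal B_i\}$ of $[Q]$. There are at most $Q^Q$ patterns. Fix one whose set of samples $\mathcal N$ contributes at least $\Lambda/Q^Q$ to (1). Number its parts $a=1,\dots,b$, and write $x^a$ for the features in part $a$.

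For $i\in\mathcal N$, let $I_a(i)$ be the sample set of the client that holds $x_i^a$. For fixed $a$, any two of these sets are equal or disjoint. For nonempty $S\subseteq[b]$, put

$$u_S(i)=\frac{|\bigcap_{a\in S}I_a(i)|}{\prod_{a\in S}|I_a(i)|}\le1,\qquad \Lambda_S=\sum_{i\in\mathcal N}u_S(i).$$

These quantities do not increase when $S$ grows, so $\Lambda_S\ge\Lambda/Q^Q$.

Let $f_a$ be a complex function of $x^a$ with $|f_a|\le1$, and let $\bar f_a(i)$ be its average over the samples in $I_a(i)$. One client can compute this average alone. For numbers $\gamma=(\gamma_T)$, define

$$W_S(i;\gamma)=\sum_{\mathcal T}\ \prod_{T\in\mathcal T}\big(-u_T(i)\gamma_T\big)\prod_{a\in S\setminus\bigcup\mathcal T}\bar f_a(i).$$

Here $\mathcal T$ ranges over families of disjoint nonempty subsets of $S$, including the empty family. If $\gamma$ lists the joint cumulants of the variables $f_a(x)$, then $W_S$ has mean zero for $S\neq\emptyset$. Algorithm 1 solves the corresponding equations.

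> **Algorithm 1: ProductMean$(f_1,\dots,f_b)$**
>
> 1. Collect the client averages $\bar f_a(i)$.
> 2. For each nonempty $S\subseteq[b]$, in order of increasing size:
>    - Set $\gamma_T=\hat\kappa_T$ for $T\subsetneq S$, and solve $\sum_{i\in\mathcal N}W_S(i;\gamma)=0$ for $\gamma_S$. This equation is linear with coefficient $-\Lambda_S$.
>    - Let $\hat\kappa_S$ be the projection of the solution onto the disc $\{|z|\le Q^Q\}$.
> 3. Return $\sum_{\mathcal T}\prod_{T\in\mathcal T}\hat\kappa_T$, summed over the partitions $\mathcal T$ of $[b]$.

The term $W_S(i;\gamma)$ depends on $i$ only through $\mathcal B_i$. The server therefore needs overlap counts, but no sample identifiers.

### 3.2 Training the Model

Let $B=\sqrt{2/\lambda}$. Extend the restriction of $l$ to $[-B,B]$ to a continuous function $\tilde l$ on $[-2B,2B]$ by letting its derivative decay linearly to zero at $\pm2B$. Expand it in a cosine series,

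$$\tilde l(z)=\sum_{r\ge0}\hat l_r\cos\big(\theta_r(z+2B)\big),\qquad\theta_r=\frac{\pi r}{4B}.$$

This expresses $P$ through the characteristic function $\varphi(v)=\mathbb E e^{\mathrm iv^Tx}$, which Algorithm 2 estimates.

> **Algorithm 2: UnlinkedERM**
>
> 1. For $v\in\mathbb R^M$, let $f_a(x)=\exp\big(\mathrm i(v^a)^Tx^a+\tfrac12(\|x^a\|^2-1)\big)$ and $\hat\psi(v)=e^{b/2}\,\mathrm{ProductMean}(f_1,\dots,f_b)$.
> 2. Set $\hat\varphi(v)=\mathbb E_\xi\,\hat\psi(v+\xi)$, where $\xi$ is standard Gaussian in $\mathbb R^M$.
> 3. Return a minimizer $\hat w$ over $\|w\|\le B$ of
> $$\hat P(w)=\frac\lambda2\|w\|^2+\hat l_0+\sum_{r=1}^{\lceil\Lambda\rceil}\hat l_r\operatorname{Re}\big(\mathrm i^r\hat\varphi(\theta_rw)\big).$$

The Gaussian average makes the error uniformly small without a cost in the dimension. The factor $e^{\|x\|^2/2}$ introduced in step 1 cancels the bias that this average would cause.

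## 4 Convergence Analysis

### 4.1 Upper Bound for Every Hybrid Partition

**Assumption 4.1.** The loss $l\ge0$ is convex and $1$-Lipschitz, $l(0)\le1$, and $0<\lambda\le1$. We write $\beta\in[0,\infty]$ for the Lipschitz constant of $l'$.

**Assumption 4.2.** The samples are independent copies of $x$, with $\|x\|\le1$. The partition does not depend on their values.

**Assumption 4.3.** The rectangles $\mathcal I_k\times\mathcal J_k$ partition $[N]\times[Q]$.

**Theorem 4.4.** *Under Assumptions 4.1–4.3, Algorithm 2 satisfies*

$$\mathbb E[P(\hat w)-P(w^*)]\le\frac{C\,G^2}{\lambda\Lambda},\qquad G=\log\Big(2+\min\big\{\Lambda,\beta/\sqrt\lambda\big\}\Big),$$

*where $C$ depends only on $Q$.*

The output $w=0$ has excess risk at most $1$, so the smaller of the two bounds is attainable.

### 4.2 Lower Bound for Every Hybrid Partition

**Assumption 4.5.** The right derivative of $l$ at $0$ is negative, and some feature group has at least $1/\lambda$ features.

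The condition on $l$ holds for the hinge and logistic losses.

**Theorem 4.6.** *Under Assumptions 4.1–4.3 and 4.5, there are $c,\lambda_0>0$, depending only on $l$ and $Q$, with the following property. For every $\lambda\le\lambda_0$, every partition, and every unlinked algorithm, some distribution of $x$ gives*

$$\mathbb E[P(\hat w)-P(w^*)]\ \ge\ \frac\lambda2\,\mathbb E\|\hat w-w^*\|^2\ \ge\ c\min\Big\{1,\frac1{\lambda\Lambda}\Big\}.$$

For a smooth loss and fixed $\lambda$, the two theorems match up to constants, uniformly over partitions and dimensions. For the hinge loss, a gap of $\log^2(2+\Lambda)$ remains.

Let $w_{\rm cen}$ minimize $\frac\lambda2\|w\|^2+\frac1N\sum_il(w^Tx_i)$. This is the centrally trained model that HyFDCA targets.

**Corollary 4.7.** *Fix $l$, $Q$, and $\lambda\le\lambda_0$. Consider a sequence of partitions with $N\to\infty$ under the assumptions of Theorem 4.6. Unlinked algorithms can achieve $\mathbb E\|\hat w-w_{\rm cen}\|^2\to0$ uniformly over distributions if and only if $\Lambda\to\infty$.*

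### 4.3 Horizontal, Vertical, and Intermediate Settings

Formula (1) gives the following values. In all rows but the first, each client holds one feature group.

| Partition | $\Lambda$ |
|---|---|
| Horizontal | $N$ |
| Vertical | $N^{2-Q}$ |
| Grid with $n$ samples per client | $N/n^{Q-1}$ |
| $n$ samples per client, no two samples with the same set of clients | $N/n^{Q}$ |
| $Q=2$, with $k$ and $k'$ ranging over the clients of the two groups | $\sum_{k,k'}\lvert\mathcal I_k\cap\mathcal I_{k'}\rvert^2/(N_kN_{k'})$ |

Matching is useless in horizontal FL and indispensable in vertical FL. Hybrid partitions cover the range in between.

For example, let the samples be the edges of a connected, simple, $n$-regular bipartite graph whose vertices are the clients. These data do not split into independent batches, yet matching can be omitted exactly when $n=o(\sqrt N)$.

The results also cover partial matching. If $m$ samples chosen in advance are linked, we regard them as held in full by one extra client. Then $\Lambda$ equals $m$ plus its value for the remaining partition.

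These results are statistical. They need Assumption 4.2, which the analysis of HyFDCA does not, and their constants depend on $Q$. We make no claim about the running time or communication cost of Algorithm 2.

## 5 Convergence Proofs

Until Section 5.2, $C$ and $c$ denote positive constants that depend only on $Q$. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

We use Theorem 2 of Boucheron et al. (2005). Let $Z$ be a bounded real function of independent variables. Let $Z^{(m)}$ be its value after the $m$-th variable is resampled, and let $\mathbb E'$ average over the resampling. Then for $p\ge2$,

$$\|(Z-\mathbb EZ)_+\|_p\le\sqrt{3p}\ \Big\|\Big(\sum_m\mathbb E'(Z-Z^{(m)})_+^2\Big)^{1/2}\Big\|_p.\tag{2}$$

**Lemma 5.1.** *Let $X=\sum_AX_A$, summed over $A\subseteq[N]$ with $1\le|A|\le Q$. Suppose that $X_A$ depends only on $(x_m)_{m\in A}$ and has mean zero in each of these arguments. If $\sum_A\|X_A\|_\infty^2\le\nu$ and $\sum_{A\ni m}\|X_A\|_\infty\le1$ for all $m$, then $\|X\|_p\le C(\sqrt{p\nu}+p)$ for $p\ge2$.*

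*Proof.* Treating real and imaginary parts separately, we may assume that all terms are real. Let $g_m=(\mathbb E'(X-X^{(m)})^2)^{1/2}$ and $\Gamma=(\sum_mg_m^2)^{1/2}$. Applying (2) to $\pm X$ gives $\|X\|_p\le2\sqrt{3p}\,\|\Gamma\|_p$. The $X_A$ are orthogonal, so

$$\mathbb E\Gamma^2=2\sum_A|A|\,\mathbb EX_A^2\le2Q\nu.$$

Put $d_{mn}=\sum_{A\ni m,n}\|X_A\|_\infty$. This symmetric nonnegative matrix has row sums at most $Q$, and hence operator norm at most $Q$. Changing $x_n$ changes $g_m$ by at most $4d_{mn}$. If $\Gamma>0$, the unit vector $g/\Gamma$ gives

$$\Gamma-\Gamma^{(n)}\le\sum_m\frac{g_m}\Gamma\big(g_m-g_m^{(n)}\big)\le4\,(dg/\Gamma)_n.$$

Thus $\sum_n\mathbb E'(\Gamma-\Gamma^{(n)})_+^2\le16Q^2$, which also holds when $\Gamma=0$. By (2), $\|\Gamma\|_p\le\sqrt{2Q\nu}+4Q\sqrt{3p}$. ∎

### 5.1 Proof of Theorem 4.4

We first analyze Algorithm 1 for fixed functions $f_a$. Take commuting formal variables with $t_a^2=0$, and write $t^S=\prod_{a\in S}t_a$. The joint cumulants $\kappa_T$ are defined by

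$$\mathbb E\exp\Big(\sum_at_af_a(x)\Big)=\exp\Big(\sum_{T\ne\emptyset}\kappa_Tt^T\Big).\tag{3}$$

Expanding the logarithm bounds $|\kappa_T|$ by the number of ordered partitions of $T$, which is at most $Q^Q$. The definition of $W_S$ is equivalent to

$$\sum_SW_S(i;\gamma)\,t^S=\exp\Big(\sum_at_a\bar f_a(i)-\sum_{T\neq\emptyset}u_T(i)\gamma_Tt^T\Big).\tag{4}$$

**Lemma 5.2.** *Let $S\ne\emptyset$, let $h:\mathcal N\to[0,1]$ be deterministic, and put $\nu=\sum_ih(i)u_S(i)$. For $p\ge2$,*

$$\Big\|\sum_{i\in\mathcal N}h(i)W_S(i;\kappa)\Big\|_p\le C(\sqrt{p\nu}+p).$$

*Proof.* Define $\omega_T$ by

$$\sum_T\omega_T(x)t^T=\exp\Big(\sum_at_af_a(x)-\sum_{T\ne\emptyset}\kappa_Tt^T\Big).$$

Then $|\omega_T|\le C$, and (3) gives $\mathbb E\omega_T(x)=0$ for $T\ne\emptyset$.

Let $\mu_{a,m}(i)=\mathbf 1[m\in I_a(i)]/|I_a(i)|$. In the last display, substitute $x_m$ for $x$ and $\mu_{a,m}(i)t_a$ for $t_a$, and multiply over $m\in[N]$. Since $\sum_m\prod_{a\in T}\mu_{a,m}(i)=u_T(i)$, the result is (4) with $\gamma=\kappa$. Comparing coefficients gives

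$$\sum_ih(i)W_S(i;\kappa)=\sum_{j:S\to[N]}H(j)\prod_{m\in j(S)}\omega_{j^{-1}(m)}(x_m),$$

where $H(j)=\sum_ih(i)\prod_{a\in S}\mu_{a,j(a)}(i)\ge0$.

For fixed $a$, the sets $I_a(i)$ are equal or disjoint, and $i\in I_a(i)$. Therefore

$$\sum_jH(j)^2=\sum_{i,i'}h(i)h(i')\prod_{a\in S}\frac{\mathbf 1[I_a(i)=I_a(i')]}{|I_a(i)|}\le\nu,$$

$$\sum_{j:\,j(a)=m}H(j)=\sum_ih(i)\mu_{a,m}(i)\le1.$$

Let $X_A$ collect the terms with $j(S)=A$. There are at most $Q^Q$ of them, and each has mean zero in every $x_m$ with $m\in A$. The two bounds give $\sum_A\|X_A\|_\infty^2\le C\nu$ and $\sum_{A\ni m}\|X_A\|_\infty\le C$. Lemma 5.1 applies after rescaling. ∎

**Lemma 5.3.** *For $p\ge2$,*

$$\Big\|\mathrm{ProductMean}(f_1,\dots,f_b)-\mathbb E\prod_af_a(x)\Big\|_p\le C\sqrt{p/\Lambda}.$$

*Proof.* Let $e_S=\hat\kappa_S-\kappa_S$, so that $|e_S|\le2Q^Q$. We show by induction on $|S|$ that

$$\|e_S\|_p\le C\sqrt{p/\Lambda_S}\quad\text{for all }p\ge2.\tag{5}$$

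This is immediate when $p\ge\Lambda_S$. Suppose that $p<\Lambda_S$. Then also $p<\Lambda_T$ for every nonempty $T\subseteq S$.

Write $\gamma=\kappa+(\gamma-\kappa)$ in (4). The equation solved by Algorithm 1 becomes

$$\Lambda_S(\gamma_S-\kappa_S)=\sum_{\mathcal T\ne\{S\}}\Big(\prod_{T\in\mathcal T}(-e_T)\Big)\sum_{i\in\mathcal N}\Big(\prod_{T\in\mathcal T}u_T(i)\Big)W_{S\setminus\bigcup\mathcal T}(i;\kappa),$$

where $W_\emptyset=1$. We bound the $p$-norm of each term.

- If $\mathcal T$ is empty, Lemma 5.2 with $h=1$ gives $C\sqrt{p\Lambda_S}$.
- If $\mathcal T$ is nonempty and does not cover $S$, pick $T\in\mathcal T$ and bound the other errors by constants. Lemma 5.2 applies to the inner sum with $\nu\le\Lambda_T$. Hölder's inequality and the induction hypothesis give $C\|e_T\|_{2p}\sqrt{p\Lambda_T}\le Cp$.
- If $\mathcal T$ covers $S$, it has two distinct members $T,T'$. The inner sum is at most $\sum_iu_T(i)u_{T'}(i)\le\sqrt{\Lambda_T\Lambda_{T'}}$. The term is therefore bounded by $C\|e_T\|_{2p}\|e_{T'}\|_{2p}\sqrt{\Lambda_T\Lambda_{T'}}\le Cp$.

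Since $p\le\sqrt{p\Lambda_S}$ and the projection does not increase the error, (5) follows.

By (3), $\mathbb E\prod_af_a(x)$ is the sum of $\prod_{T\in\mathcal T}\kappa_T$ over partitions $\mathcal T$ of $[b]$. All factors are bounded, so the output error is at most $C\sum_T|e_T|$. The bound $\Lambda_T\ge\Lambda/Q^Q$ finishes the proof. ∎

The next lemma turns this bound for each fixed frequency into a bound for all frequencies at once.

**Lemma 5.4.** *Let $\Delta=\hat\varphi-\varphi$. For each deterministic $v_0$, there is a random variable $R(v_0)$ with $\mathbb ER(v_0)^2\le2$ such that*

$$|\Delta(v)-\Delta(v_0)|\le\frac{CR(v_0)}{\sqrt\Lambda}\|v-v_0\|\quad\text{for all }v\in\mathbb R^M.$$

*Proof.* Let $\psi(v)=\mathbb E\exp(\mathrm iv^Tx+\|x\|^2/2)$ and $E=\hat\psi-\psi$. Since $\mathbb E_\xi e^{\mathrm i\xi^Tx}=e^{-\|x\|^2/2}$, we have $\Delta(v)=\mathbb E_\xi E(v+\xi)$. Lemma 5.3 and the exponential series give $\mathbb E\exp(c\Lambda|E(v)|^2)\le2$ for every $v$.

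Define $R=R(v_0)\ge1$ by

$$R^2=1+\log\mathbb E_\xi\exp\big(c\Lambda|E(v_0+\xi)|^2\big).$$

Jensen's inequality and Fubini's theorem give $\mathbb ER^2\le1+\log2$.

Let $d=\|v-v_0\|$. The Kullback–Leibler divergence between the laws of $v+\xi$ and $v_0+\xi$ is $d^2/2$. Its variational formula gives, for all $v$ simultaneously,

$$c\Lambda\,\mathbb E_\xi|E(v+\xi)|^2\le d^2/2+R^2.\tag{6}$$

If $d\ge1$, this bounds both $|\Delta(v)|$ and $|\Delta(v_0)|$ by $CRd/\sqrt\Lambda$. If $d<1$, the $\chi^2$-divergence between the two laws is $e^{d^2}-1\le2d^2$. Cauchy–Schwarz and (6) at $v_0$ then give $|\Delta(v)-\Delta(v_0)|\le\sqrt2\,dR/\sqrt{c\Lambda}$. ∎

*Proof of the theorem.* The derivative $\tilde l'$ vanishes at $\pm2B$ and has total variation at most $4$. For $r\ge1$, two integrations by parts give

$$|\hat l_r|\theta_r=\frac{2|m_r|}{\pi r},\qquad m_r=\int_{-2B}^{2B}\cos\big(\theta_r(z+2B)\big)\,d\tilde l'(z),\qquad|m_r|\le4.$$

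It follows that

$$\sum_{r>\lceil\Lambda\rceil}|\hat l_r|\le\frac{4B}\Lambda,\qquad\sum_{r=1}^{\lceil\Lambda\rceil}|\hat l_r|\theta_r\le C\log(2+\Lambda).$$

If $\beta<\infty$, Bessel's inequality also gives $\sum_rm_r^2\le2B\int(\tilde l'')^2\le4\beta B+4$. By Cauchy–Schwarz, the terms with $r>\lceil\beta B+1\rceil$ then contribute at most $2$ to $\sum_r|m_r|/r$. In all cases,

$$\sum_{r=1}^{\lceil\Lambda\rceil}|\hat l_r|\theta_r\le CG.\tag{7}$$

Since $\frac\lambda2\|w^*\|^2\le P(0)\le1$, we have $\|w^*\|\le B$, and hence $\hat P(\hat w)\le\hat P(w^*)$. For $\|w\|\le B$,

$$\mathbb E\,l(w^Tx)=\sum_{r\ge0}\hat l_r\operatorname{Re}\big(\mathrm i^r\varphi(\theta_rw)\big).$$

Apply Lemma 5.4 at the deterministic points $\theta_rw^*$. The excess risk $\varepsilon=P(\hat w)-P(w^*)$ satisfies

$$\varepsilon\le\frac{8B}\Lambda+Z\|\hat w-w^*\|,\qquad Z=\frac C{\sqrt\Lambda}\sum_{r=1}^{\lceil\Lambda\rceil}|\hat l_r|\theta_rR(\theta_rw^*).$$

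Strong convexity gives $\|\hat w-w^*\|\le\sqrt{2\varepsilon/\lambda}$, so $\varepsilon\le16B/\Lambda+2Z^2/\lambda$. Minkowski's inequality and (7) give $\mathbb EZ^2\le CG^2/\Lambda$. Since $B\le2/\lambda$, the theorem follows. ∎

### 5.2 Proof of Theorem 4.6

Constants now depend on $l$ and $Q$, and $l'$ denotes the right derivative. All labels in the construction are $+1$. We make the optimal weights depend on the parity of $Q$ bits, one in each feature group, and then show that this parity is hard to observe.

**Step 1: the loss responds to parity.** Call $t$ *regular* if $l'$ is differentiable at $t$. Almost every $t$ is regular, because $l'$ is monotone. At a regular $t$, every subgradient of $l$ at $t+h$ equals $l'(t)+l''(t)h+o(h)$.

Let $s$ be uniform on $\{0,1\}^Q$, and write $|s|=\sum_qs_q$. We choose $z\in(0,\infty)^Q$ so that $s^Tz$ is regular for all $s\ne0$ and

$$g:=\mathbb E\big[(-1)^{|s|}s_1\,l'(s^Tz)\big]>0.$$

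To do so, fix a regular $z_1>0$ with $l'(z_1)<0$. As $z_2,\dots,z_Q\to\infty$, the number $2^Qg$ tends to $l'(\infty)-l'(z_1)$. This limit is positive, since $l\ge0$ forces $l'(\infty)\ge0$. Almost every sufficiently large choice of $z_2,\dots,z_Q$ therefore works.

For $y\in\mathbb R^Q$ and $|\delta|\le1/2$, let

$$\Phi_\delta(y)=\|y\|^2+\mathbb E\Big[\big(2+\delta(-1)^{|s|}\big)\,l\Big(\sum_qs_qz_qy_q\Big)\Big].$$

The function $\Phi_0$ is differentiable at the all-ones vector $\mathbf 1$. Put $\zeta=\epsilon\nabla\Phi_0(\mathbf 1)$, with $\epsilon>0$ so small that $l'(\zeta^T\mathbf 1)<0$. Put $A=-1/(\epsilon\,l'(\zeta^T\mathbf 1))>0$. Then $\mathbf 1$ minimizes $\Phi_0(y)+A\,l(\zeta^Ty)$.

Write $y^\pm=(y_\pm,y_2,\dots,y_Q)$, and consider

$$\Psi_\delta(y_+,y_-,y_2,\dots,y_Q)=\tfrac12\Phi_\delta(y^+)+\tfrac12\Phi_{-\delta}(y^-)+A\,l\Big(\zeta^T\frac{y^++y^-}2\Big).$$

This function is $1$-strongly convex, and $\Psi_\delta-\Psi_0$ is $O(|\delta|)$-Lipschitz. By convexity, $\Psi_0$ is minimized at the all-ones vector. The minimizer of $\Psi_\delta$ is therefore within $O(|\delta|)$ of that vector.

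Subtract the optimality conditions for $y_+$ and $y_-$. The term containing $A$ cancels. Expanding the remaining subgradients at the regular points $s^Tz$ gives

$$\big(1+z_1^2\,\mathbb E[s_1l''(s^Tz)]\big)(y_+-y_-)+\delta z_1g=o(\delta).$$

Hence there are $c_1>0$ and $\delta_0\in(0,1/2]$ such that the minimizer satisfies

$$|y_+-y_-|\ge c_1\delta\qquad\text{for }0<\delta\le\delta_0.\tag{8}$$

**Step 2: the distributions.** Set

$$\eta=\frac1{2+A},\qquad\lambda_0=\min\Big\{\frac12,\frac\eta{\|z\|^2+\|\zeta\|^2}\Big\},\qquad D=\Big\lfloor\frac{\lambda_0}\lambda\Big\rfloor,\qquad\alpha^2=\frac{\lambda D}\eta.$$

Let group 1 be the large group in Assumption 4.5. Choose $2D$ coordinate vectors $e_{j,\tau}$ in it, indexed by $j\in[D]$ and $\tau=\pm1$. Choose one coordinate vector $e_q$ in each group $q\ge2$.

A *symbol* $(j,\tau,s)$ represents the sample

$$\alpha\Big(s_1z_1e_{j,\tau}+\frac1{\sqrt{2D}}\sum_{q\ge2}s_qz_qe_q\Big).$$

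Its part in group 1 is $(j,\tau,s_1)$, and its part in group $q\ge2$ is $s_q$. Under the uniform law $\rho$ on symbols, these parts are independent.

Given $\vartheta\in[-1/2,1/2]^D$, each sample independently takes one of three roles.

- With probability $\eta$ it is a *signal* sample, whose symbol has density $p_\vartheta=1+\vartheta_j\tau(-1)^{|s|}\ge1/2$ relative to $\rho$.
- With probability $\eta$ it is a *cover* sample, whose symbol has law $\rho$.
- With probability $\eta A$ it is the fixed vector $\alpha\big(\frac{\zeta_1}{2D}\sum_{j,\tau}e_{j,\tau}+\frac1{\sqrt{2D}}\sum_{q\ge2}\zeta_qe_q\big)$.

All samples have norm at most $1$, and unused coordinates of $w^*$ vanish. On the used coordinates, substitute $y_{j,\tau}=\alpha w_{j,\tau}$ and $y_q=\alpha w_q/\sqrt{2D}$. With $y^{j,\tau}=(y_{j,\tau},y_2,\dots,y_Q)$, we obtain

$$\frac{P(w)}\eta=\frac1{2D}\sum_{j,\tau}\Phi_{\tau\vartheta_j}(y^{j,\tau})+A\,l\Big(\frac1{2D}\sum_{j,\tau}\zeta^Ty^{j,\tau}\Big).$$

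Take $\vartheta=\delta\sigma$ with $\sigma\in\{\pm1\}^D$. The objective is invariant under permutations of the coordinates $(j,\tau)$ that preserve $\tau\sigma_j$. Its unique minimizer is thus constant on each of the two classes, and both classes have size $D$. On such vectors, $P/\eta$ equals $\Psi_\delta$. Consequently

$$\alpha w^*_{j,+1}=y_{\sigma_j},\tag{9}$$

where $y_\pm$ are the numbers in (8).

**Step 3: the information in unlinked data.** We give the algorithm the role of every index $i$ and each client's multiset of symbol fragments. These determine its original observations. Fix $j$, and let $F$ be any function of this information with $|F|\le1$. We claim that

$$\Big|\frac\partial{\partial\vartheta_j}\mathbb E_\vartheta F\Big|\le\sqrt{C_1\Lambda/D},\qquad C_1=2\,Q!\,\eta^{-Q}.\tag{10}$$

Condition on the roles, and identify signal and cover samples with their symbols. The derivative $\partial p_\vartheta/\partial\vartheta_j$ is a product of one factor per feature group. For a symbol $(j',\tau,s)$, the factor of group 1 is $\mathbf 1[j'=j]\,\tau(-1)^{s_1}$, and the factor of group $q\ge2$ is $(-1)^{s_q}$.

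Let $\chi_{k,i}$ be the product of these factors over $q\in\mathcal J_k$, evaluated at sample $i$. Under $\rho$, each $\chi_{k,i}$ has mean zero, and $\prod_{k\in\mathcal B_i}\mathbb E\chi_{k,i}^2=1/D$. By the product rule,

$$\frac\partial{\partial\vartheta_j}\mathbb E_\vartheta F=\sum_{i\text{ signal}}\mathbb E^{(i)}\Big[F\prod_{k\in\mathcal B_i}\chi_{k,i}\Big],$$

where $\mathbb E^{(i)}$ draws sample $i$ from $\rho$ and leaves the other laws unchanged.

Let $\mathcal C_k$ be the set of cover samples in $\mathcal I_k$, and let $n_k=|\mathcal C_k|$. Under $\mathbb E^{(i)}$, all fragments of sample $i$ and of the cover samples are independent. For each $k\in\mathcal B_i$ separately, we may therefore permute client $k$'s fragments of the samples in $\mathcal C_k\cup\{i\}$. This changes neither the joint law nor $F$. Averaging over these permutations replaces $\prod_k\chi_{k,i}$ by

$$V_i=\prod_{k\in\mathcal B_i}\frac{\chi_{k,i}+\sum_{m\in\mathcal C_k}\chi_{k,m}}{n_k+1}.$$

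The derivative is thus $\mathbb E_\vartheta[FU]$, where $U=\sum_{i\text{ signal}}V_i/p_\vartheta(x_i)$.

We now expand $\mathbb E_\vartheta U^2$. In a term with $i\ne i'$, the two denominators change the laws of both samples to $\rho$, and the expectation factors over clients.

- If $\mathcal B_i\ne\mathcal B_{i'}$, some client appears exactly once, so the term is zero.
- If $\mathcal B_i=\mathcal B_{i'}$, the term equals $D^{-1}\prod_{k\in\mathcal B_i}n_k/(n_k+1)^2$.

A diagonal term is at most $2D^{-1}\prod_{k\in\mathcal B_i}(n_k+1)^{-1}$, because $p_\vartheta\ge1/2$. Extending the sum to all pairs of indices gives

$$\mathbb E_\vartheta[U^2\mid\text{roles}]\le\frac2D\sum_{i,i':\,\mathcal B_i=\mathcal B_{i'}}\ \prod_{k\in\mathcal B_i}\frac1{n_k+1}.\tag{11}$$

Each $n_k$ is binomial with parameters $N_k$ and $\eta$. For an integer $r\ge1$,

$$\mathbb E\frac1{(n_k+1)^r}\le\mathbb E\frac{r!}{(n_k+1)\cdots(n_k+r)}\le\frac{r!}{(\eta N_k)^r}.$$

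Hölder's inequality with $r=|\mathcal B_i|\le Q$ bounds the expectation of each product in (11) by $Q!\,\eta^{-Q}/\prod_{k\in\mathcal B_i}N_k$. Comparing with (1), we get $\mathbb E_\vartheta U^2\le C_1\Lambda/D$. The law of the roles does not depend on $\vartheta$, so (10) follows by Cauchy–Schwarz.

**Step 4: Assouad's argument.** Choose

$$\delta=\min\Big\{\delta_0,\ \tfrac12\sqrt{D/(C_1\Lambda)}\Big\}.$$

Integrate (10) over $\vartheta_j\in[-\delta,\delta]$. Two sign vectors that differ only in coordinate $j$ give observation laws at total variation distance at most $1/2$.

For any real $Y$, we have $(Y-y_+)^2+(Y-y_-)^2\ge(y_+-y_-)^2/2$. By (8), the average of $\mathbb E(\alpha\hat w_{j,+1}-y_{\sigma_j})^2$ over these two sign vectors is therefore at least $c_1^2\delta^2/8$. Using (9) and averaging over all $\sigma$ gives

$$2^{-D}\sum_\sigma\frac\lambda2\,\mathbb E_{\delta\sigma}\|\hat w-w^*\|^2\ \ge\ \frac{\lambda D}{2\alpha^2}\cdot\frac{c_1^2\delta^2}8\ =\ \frac{\eta c_1^2\delta^2}{16}.$$

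Since $D\ge\lambda_0/(2\lambda)$, the right side is at least $c\min\{1,1/(\lambda\Lambda)\}$. Some $\sigma$ attains at least the average. The first inequality of the theorem is strong convexity. ∎

### 5.3 Proof of Corollary 4.7

For a convex $1$-Lipschitz loss and $\|x\|\le1$, the stability of regularized risk minimization gives $\mathbb E[P(w_{\rm cen})-P(w^*)]\le4/(\lambda N)$ (Bousquet and Elisseeff 2002). Hence $\mathbb E\|w_{\rm cen}-w^*\|^2\le8/(\lambda^2N)$, which tends to zero uniformly over distributions. We may therefore replace $w_{\rm cen}$ by $w^*$ in the statement.

If $\Lambda\to\infty$, Theorem 4.4 and strong convexity give uniform convergence. Otherwise $\Lambda$ is bounded along a subsequence, and on that subsequence Theorem 4.6 keeps the worst-case error bounded away from zero. ∎
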